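# Almost Sure Asymptotics of Stochastic Complexity without Smoothness Conditions

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The known almost sure formulas for the stochastic complexity (SC) and the extended stochastic complexity (ESC) rest on second or third derivatives of the loss. We remove this requirement. For any identifiable i.i.d. model and any prior density, the posterior is shown to be almost surely asymptotically normal at almost every parameter where the model is differentiable in quadratic mean with nonsingular Fisher information. No pointwise derivative, envelope function, testing condition or continuity of the prior is assumed. Almost sure formulas for SC with error $o(1)$ follow. A converse shows that, outside a null set of parameters, the classical asymptotics hold almost surely as soon as they hold in probability. An example shows that the null set cannot be removed. We also obtain the almost sure formula for ESC with Lipschitz losses, outside a null set of optimal parameters.

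***key words:*** *stochastic complexity, extended stochastic complexity, Bernstein–von Mises theorem, almost sure convergence, differentiability in quadratic mean*

## 1. Introduction

Rissanen's SC [18] is the codelength of a Bayes mixture, and Yamanishi's ESC [21] is its analogue for a general loss. Gotoh, Matsushima and Hirasawa [10] evaluated ESC up to $o(1)$ along almost every data sequence. They reduced the problem, through the Bayes rule, to almost sure asymptotic normality of the posterior. To prove the latter they assumed a compact parameter space, a twice differentiable loss and prior, and uniform strong laws for the derivatives. This leaves open what the almost sure theory really requires.

For convergence in probability much less is needed. Le Cam's form of the Bernstein–von Mises theorem uses differentiability in quadratic mean (DQM), consistent tests and a continuous positive prior [14], [20, Theorem 10.1]. There are versions in probability for misspecified Lipschitz models [11] and log-concave posteriors [3], and a criterion for posterior convergence in the Ibragimov–Has'minskii framework [9]. The general almost sure theorems known to us, from Le Cam [12] and Clarke and Barron [4] to Miller [16], use a Taylor expansion of the empirical loss. Miller, for example, requires a uniformly cubic remainder or bounded third derivatives. DQM gives no rate for its remainder, so it does not directly permit a Borel–Cantelli argument.

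In this paper we close this gap at almost every parameter. Doob [5] showed that identifiability alone gives almost sure consistency at almost every parameter. Our main theorem says that adding DQM with nonsingular information gives almost sure normality in the same sense. We then derive the formulas for SC, prove a converse, and treat ESC.

## 2. Preliminaries

### 2.1 Stochastic Complexity

Let $\mathcal Z$ be a standard Borel space with a $\sigma$-finite measure $\mu$, and let $\Theta\subset\mathbb R^k$ be Borel. Let $p_\theta(z)$ be jointly measurable probability densities with respect to $\mu$, with distributions $P_\theta$. The data $z^n=z_1\cdots z_n$ are i.i.d. A conditional model $p_\theta(y|x)$ with i.i.d. inputs is included by putting the law of $x$ into $\mu$. For a density $a$ we write $a^n=\prod_{t\le n}a(z_t)$.

The prior $\Pi$ has a Lebesgue density $w$. When discussing SC we discard the points where $w=0$, so that $0<w<\infty$ on $\Theta$. "Almost every $\theta$" then refers equally to $\Pi$ and to Lebesgue measure on $\Theta$. Define

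$$SC(z^n)=-\log q_n,\qquad q_n=\int p_\theta^n\,w(\theta)\,d\theta,\qquad \ell_n(\theta)=-\log p^n_\theta. \tag{1}$$

The posterior $\Pi_n$ has density $w(\theta|z^n)=w(\theta)p_\theta^n/q_n$. Hence

$$SC(z^n)=\ell_n(\theta)-\log w(\theta)+\log w(\theta|z^n). \tag{2}$$

Let $\bar\theta_n$ be the vector of smallest coordinatewise posterior medians. The rescaled posterior density is

$$g_n(x)=n^{-k/2}\,w(\bar\theta_n+x/\sqrt n\,|\,z^n). \tag{3}$$

We put $s_\theta=\sqrt{p_\theta}$ and $H(\theta,\theta')=\|s_\theta-s_{\theta'}\|$, where $\|\cdot\|$ is the norm of $L^2(\mu)$. For a positive definite matrix $I$, let $\varphi_I$ be the density of $N(0,I^{-1})$ and let $\gamma_I(u)=\exp(-u^TIu/2)$. The ball with center $\theta$ and radius $r$ is $B(\theta,r)$, and $|E|$ is the Lebesgue measure of $E$. The constant $C$ may change from line to line.

### 2.2 Extended Stochastic Complexity

Given a loss $L(z:\theta)$ and $\lambda>0$, put $L_n(\theta)=\sum_{t\le n}L(z_t:\theta)$. Following [21],

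$$ESC(z^n)=-\frac1\lambda\log\int e^{-\lambda L_n(\theta)}w(\theta)\,d\theta. \tag{4}$$

The extended posterior is the density proportional to $e^{-\lambda L_n}w$. SC is the case of logarithmic loss with $\lambda=1$.

## 3. Main Results: Analysis of SC and ESC

For SC we impose one global condition.

**Condition 1:** If $\theta\ne\theta'$, then $P_\theta\ne P_{\theta'}$. □

**Definition 1:** A point $\theta\in\Theta$ is *regular* if there is an injective linear map $A_\theta:\mathbb R^k\to L^2(\mu)$ such that, for every $\epsilon>0$, the set

$$\{\theta'\in\Theta:\ \|s_{\theta'}-s_\theta-A_\theta(\theta'-\theta)\|\le\epsilon|\theta'-\theta|\} \tag{5}$$

has Lebesgue density one at $\theta$. The map $A_\theta$ is unique. The Fisher information is defined by $u^TI(\theta)u=4\|A_\theta u\|^2$. □

In particular, every interior point at which the model is DQM with nonsingular information is regular.

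We prepare four lemmas. The first combines Doob's argument [5] with a device of Blackwell and Dubins [2].

**Lemma 1:** Assume Condition 1. Draw $\theta^*$ from $\Pi$ and the data from $P_{\theta^*}$.

(1) If $\psi\in L^1(\Pi)$, then $\int|\psi-\psi(\theta^*)|\,d\Pi_n\to0$ a.s.

(2) If $h_n$ are uniformly bounded functions on $\Theta$ and $h_n\to0$ a.e., then $\int|h_n|\,d\Pi_n\to0$ a.s.

(Proof) The empirical distributions determine $P_{\theta^*}$. An injective Borel map between standard Borel spaces has Borel images and a Borel inverse. So $\theta^*$ is a.s. a Borel function of $z^\infty$, and Lévy's martingale theorem gives $\int\psi\,d\Pi_n\to\psi(\theta^*)$ a.s. For (1), apply this to $|\psi-r|$ for all rational $r$. For (2), apply it to $\sup_{i\ge m}|h_i|$ and let $m\to\infty$. □

The next lemma replaces the Taylor expansion. It says that a Lipschitz family is close to its geometric midpoints, with errors that are square summable over dyadic scales.

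**Lemma 2:** Let $\theta\mapsto F_\theta\ge0$ be a compactly supported Lipschitz map from $\mathbb R^k$ to $L^2(\mu)$. Then

$$\iint\left\|\sqrt{F_{\theta+v}F_{\theta-v}}-F_\theta\right\|^2\frac{dv\,d\theta}{|v|^{k+2}}<\infty. \tag{6}$$

(Proof) Write $v=re$ with $|e|=1$, and integrate in $\theta$ along lines parallel to $e$. On each line, $F$ is the Bochner integral of its bounded derivative. By Fubini's theorem it therefore suffices to show that

$$\int_0^\infty\!\!\int_{\mathbb R}\left(\sqrt{f_+f_-}-f(x)\right)^2dx\,\frac{dr}{r^3}\le C\int f'(x)^2dx,\qquad f_\pm=f(x\pm r),$$

for each compactly supported, absolutely continuous scalar function $f\ge0$. We have

$$2\left(\sqrt{f_+f_-}-f\right)=(f_++f_--2f)-\left(\sqrt{f_+}-\sqrt{f_-}\right)^2 .$$

The first term contributes $C\int f'^2$ by Plancherel's theorem, since $\int_0^\infty(2-2\cos r\xi)^2r^{-3}dr=C\xi^2$.

For the second term we must bound

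$$\iint\left(\sqrt{f(x)}-\sqrt{f(y)}\right)^4|x-y|^{-3}\,dy\,dx .$$

By symmetry we may restrict to $f(y)<f(x)$. Let $m(x)=\sup_{y\ne x}|f(x)-f(y)|/|x-y|$. Then

$$\left(\sqrt{f(x)}-\sqrt{f(y)}\right)^4\le\min\left\{f(x)^2,\ \frac{|x-y|^4m(x)^4}{f(x)^2}\right\}.$$

Splitting at $|x-y|=f(x)/m(x)$ shows that the integral over $y$ is at most $2m(x)^2$. Finally, $\int m^2\le C\int f'^2$ by the Hardy–Littlewood maximal theorem. □

The first estimate in this proof is the classical one for the Marcinkiewicz integral [19]. The second is a case of a theorem of Mironescu [17].

**Lemma 3:** Let $a_\xi,b_\xi$ be measurable families of probability densities on $\mathcal Z$, and let $\nu$ be a $\sigma$-finite measure on the index $\xi$. For $0<\delta\le1$ put

$$G_n=\int\left(|a_\xi^n-b_\xi^n|-\delta b_\xi^n\right)_+d\nu(\xi).$$

If $Q$ is a law on $\mathcal Z^\infty$ with marginal densities $Q_n$, then

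$$Q\left(G_n>\delta Q_n\text{ for some }n\le N\right)\le\frac{2N}{\delta^2}\int\left\|\sqrt{a_\xi}-\sqrt{b_\xi}\right\|^2d\nu(\xi). \tag{7}$$

(Proof) The triangle inequality gives $G_n\le\int G_{n+1}\,d\mu(z_{n+1})$. If $\tau$ is the first $n$ with $G_n>\delta Q_n$, then

$$\delta\,Q(\tau\le N)\le\sum_{n\le N}\int_{\tau=n}G_n\,d\mu^n\le\int G_N\,d\mu^N .$$

For numbers $a,b\ge0$,

$$|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|\le\delta b+\frac2\delta(\sqrt a-\sqrt b)^2 .$$

The squared Hellinger distance is subadditive over products, which gives (7). □

For a probability density $f$ on $\mathbb R^k$, define its affinity with its own translates by

$$\mathcal A f(u)=\int\sqrt{f(x+u)f(x-u)}\,dx. \tag{8}$$

We have $\mathcal A\varphi_I=\gamma_I$. This property identifies the normal density in a stable way.

**Lemma 4:** If $\|\mathcal Af_n-\gamma_I\|_1\to0$, then $\|f_n(c_n+\cdot)-\varphi_I\|_1\to0$ for some $c_n\in\mathbb R^k$.

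(Proof) Since $\int\mathcal Af=2^{-k}\|\sqrt f\|_1^2$, we have $\|\sqrt{f_n}\|_1\to\|\sqrt{\varphi_I}\|_1$. Let $Y_n,Y_n'$ be independent with density proportional to $\sqrt{f_n}$. The density of $(Y_n-Y_n')/2$ is proportional to $\mathcal Af_n$, so $Y_n-Y_n'$ converges in law to $N(0,4I^{-1})$.

Let $c_n$ be a coordinatewise median of $Y_n$. The symmetrization inequality [8, V.5] shows that $Y_n-c_n$ is tight. By Cramér's theorem, independent summands of a normal variable are normal [8, XV.8]. Hence every limit law of $Y_n-c_n$ is $N(0,2I^{-1})$, whose density is proportional to $\sqrt{\varphi_I}$.

Thus $\sqrt{f_n(c_n+x)}\,dx$ converges weakly to $\sqrt{\varphi_I(x)}\,dx$. Testing against $\sqrt{\varphi_I}$ gives $\int\sqrt{f_n(c_n+x)\varphi_I(x)}\,dx\to1$. This is convergence in Hellinger distance, and hence in $L^1$. □

We can now state the main theorem.

**Theorem 1:** Assume Condition 1. For almost every regular $\theta^*$,

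$$\int\left|g_n(x)-\varphi_{I(\theta^*)}(x)\right|dx\to0,\qquad P_{\theta^*}\text{-a.s.} \tag{9}$$

(Proof) See Appendix A. □

Next we evaluate SC. The infimum of $\ell_n$ may be $-\infty$, as it is for normal mixtures with unknown variances. We therefore use the minimum after a set of small prior mass has been ignored:

$$\ell_n^{[\epsilon]}=\inf\left\{a:\ \Pi(\theta:\ell_n(\theta)\le a)\ge\epsilon n^{-k/2}\right\}. \tag{10}$$

Also put

$$\Psi_n(\theta)=\frac k2\log\frac n{2\pi}+\log\frac{\sqrt{\det I(\theta)}}{w(\theta)} .$$

**Theorem 2:** Assume Condition 1. There is a sequence $\epsilon_n\to0$, depending only on the model and the prior, such that for almost every regular $\theta^*$ the following hold $P_{\theta^*}$-a.s.:

$$n^{-k/2}w(\theta^*|z^n)=\varphi_{I(\theta^*)}\left(\sqrt n(\theta^*-\bar\theta_n)\right)+o(1), \tag{11}$$

$$\limsup_{n\to\infty}\left\{SC(z^n)-\ell_n(\theta^*)-\Psi_n(\theta^*)\right\}=0, \tag{12}$$

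$$SC(z^n)=\ell_n^{[\epsilon_n]}+\Psi_n(\theta^*)+o(1). \tag{13}$$

(Proof) See Appendix B. □

Regularity is already necessary for the classical statements in probability.

**Theorem 3:** Assume Condition 1. For almost every $\theta$, the point $\theta$ is regular if and only if all of the following hold under $P_\theta$.

(i) $\|g_n-\varphi_V\|_1\to0$ in probability for some positive definite matrix $V$.

(ii) $\sqrt n(\bar\theta_n-\theta)$ is bounded in probability.

(iii) $SC(z^n)-\ell_n(\theta)-\frac k2\log n$ is bounded above in probability.

Consequently, for almost every $\theta$, (i)–(iii) imply the almost sure statements (9) and (11)–(13).

(Proof) See Appendix C. □

Two examples describe the exceptional set in Theorem 1.

**Example 1:** Let $p_\theta(z)=f(z-\theta)$ on $\mathbb R^k$, where $f$ has finite Fisher information, that is, $\nabla\sqrt f\in L^2$ in the weak sense. Condition 1 holds and every point is regular. Take $w_0(\theta)\propto(1+|\theta|)^{-k-1}$. Theorem 1 and Lemma 1 give one point at which (9) and posterior consistency hold a.s. By translation, both hold at any prescribed $\theta^*$ for some translate $w_1$ of $w_0$.

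Let $w\le Cw_0$ be a prior that is continuous and positive at $\theta^*$. Then $w/w_1$ is bounded, and is continuous and positive at $\theta^*$, so the two posteriors merge in $L^1$. Thus, for such priors, (9) holds at *every* parameter of *every* location family with finite Fisher information. □

**Example 2:** Let $\mathcal Z=\{0,1,2,\dots\}$ and $\Theta=(-1/4,1/4)$, with the uniform prior. Fix a nonzero smooth function $0\le\psi\le1$ supported in $[1,2]$. Put

$$p_\theta(0)=\frac13+\theta,\qquad p_\theta(j)=\frac{1+\psi(2^j\theta)}{j\,4^j}\quad(j\ge2),$$

and give the remaining mass, which is at least $1/3$, to the letter $1$. For $j\ge2$ the derivative of $\sqrt{p_\theta(j)}$ is $O(j^{-1/2})$ and vanishes outside $(2^{-j},2^{1-j})$. So $s_\theta$ is continuously differentiable in $L^2$, with $I>0$. The frequency of the letter $0$ provides uniformly consistent tests. By [20, Theorem 10.1], statements (i) and (ii) hold at every $\theta$. Nevertheless, (9) fails with probability one at $\theta^*=0$.

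To see this, fix $\epsilon>0$. For $4^j<t\le2\cdot4^j$ let $\alpha_t=p_0(j)$ and $S_t=\{2^j|\bar\theta_{t-1}|\le K\}$. By (ii), we can choose $K$ so that $P_0(S_t)\ge1-\epsilon$ for all these $t$. For $S=\{\sum_t\alpha_t1_{S_t}\le m\}$ we get $m\ge\sum_t\alpha_t(P_0(S)-\epsilon)$. Since $\sum_t\alpha_t=\sum_j1/j=\infty$, it follows that $P_0(S)\le\epsilon$ for every $m$.

By the conditional Borel–Cantelli lemma, with probability at least $1-\epsilon$ there are infinitely many $t$ for which $S_t$ occurs and $z_t=j$. Suppose that (9) also holds. Along a subsequence of these times, the posterior of $x=2^j\theta$ at time $t-1$ converges in $L^1$ to a normal density $\varphi$. At time $t$ it then converges to a multiple of $(1+\psi)\varphi$. This density is not normal, which contradicts (9). □

Finally we turn to a general loss, with a source that need not belong to any model.

**Condition 2:**

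(1) $\Theta$ is compact and $\mu$ is a probability measure. The loss is measurable and satisfies $|L(z:\theta)-L(z:\theta')|\le M(z)|\theta-\theta'|$, where $\int M^qd\mu<\infty$ for some $q>2$.

(2) The source has a bounded density with respect to $\mu$. Its risk $R(\theta)=E^*L(Z:\theta)$ is finite and has a unique minimizer $\theta^*$, which is interior. The risk is $C^2$ near $\theta^*$, and $I^*=\lambda\nabla^2R(\theta^*)$ is positive definite.

(3) The prior density $w$ is continuous and positive at $\theta^*$. □

**Theorem 4:** For each $(L,\mu)$ satisfying Condition 2, (1), there is a Lebesgue null set $\mathcal N$ with the following property. Let the source, the prior and $\lambda>0$ satisfy the rest of Condition 2, with $\theta^*\notin\mathcal N$. Let $\hat\theta_n$ minimize $L_n$. Then, almost surely, the extended posterior density of $\sqrt n(\theta-\hat\theta_n)$ converges to $\varphi_{I^*}$ in $L^1$, and

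$$ESC(z^n)=L_n(\hat\theta_n)+\frac k{2\lambda}\log\frac n{2\pi}+\frac1\lambda\log\frac{\sqrt{\det I^*}}{w(\theta^*)}+o(1). \tag{14}$$

(Proof) See Appendix D. □

## 4. Discussion

Two difficulties separate almost sure normality from normality in probability. The first is that the errors at the scales $n^{-1/2}$, $n=2^j$, may tend to zero without being summable. This happens at one point in Example 2. Lemma 2 shows that it can happen only on a null set of parameters.

The second is that the posterior occasionally lies at a distance of order $\sqrt{n^{-1}\log\log n}$ from the true parameter, outside the windows on which local asymptotic normality applies. The proof of Theorem 1 avoids this by studying (8), which does not depend on the location of the posterior. It uses neither a central limit theorem for the score nor a sequence of tests.

Equations (13) and (14) have the form of Eq. (40) of [10]. In (13), $I$ and $w$ are evaluated at $\theta^*$ because neither need be continuous. In (14), only the risk has to be smooth, whereas [10] and [16] require smoothness or a quadratic expansion of the empirical loss.

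Two ingredients of our localization appear in Le Cam's theory in probability [13], [14]. These are the passage from a Lipschitz bound in Hellinger distance to DQM almost everywhere, and the use of Doob's argument for statements at almost every parameter. The new step is the combination of Lemmas 2–4, which gives convergence along the sample path.

All our results concern i.i.d. sources. They give no rate of convergence, and they do not address the formula uniform over all individual sequences that was proposed as future work in [10].

## 5. Conclusion

For an identifiable model and an arbitrary prior density, regularity in the sense of Definition 1 gives almost sure normality of the posterior and the almost sure formulas for SC at almost every parameter. The same property is necessary for the classical statements (i)–(iii) in probability. The additional smoothness in earlier almost sure theorems therefore matters for posterior normality only on a null set of parameters. For ESC, a Lipschitz loss with a smooth risk suffices outside a null set of optimal parameters.

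## References

[1] Y. Benyamini and J. Lindenstrauss, Geometric Nonlinear Functional Analysis, vol.1, Amer. Math. Soc., 2000.

[2] D. Blackwell and L. Dubins, "Merging of opinions with increasing information," Ann. Math. Statist., vol.33, pp.882–886, 1962.

[3] V.-E. Brunel, "Bernstein–von Mises theorem for log-concave posteriors," arXiv:2602.10256, 2026.

[4] B.S. Clarke and A.R. Barron, "Information-theoretic asymptotics of Bayes methods," IEEE Trans. Inf. Theory, vol.36, no.3, pp.453–471, 1990.

[5] J.L. Doob, "Application of the theory of martingales," in Le Calcul des Probabilités et ses Applications, pp.23–27, CNRS, 1949.

[6] J.R. Dorronsoro, "A characterization of potential spaces," Proc. Amer. Math. Soc., vol.95, pp.21–31, 1985.

[7] H. Federer, Geometric Measure Theory, Springer, 1969.

[8] W. Feller, An Introduction to Probability Theory and Its Applications, vol.2, 2nd ed., Wiley, 1971.

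[9] S. Ghosal, J.K. Ghosh, and T. Samanta, "On convergence of posterior distributions," Ann. Statist., vol.23, no.6, pp.2145–2152, 1995.

[10] M. Gotoh, T. Matsushima, and S. Hirasawa, "Almost sure and mean convergence of extended stochastic complexity," IEICE Trans. Fundamentals, vol.E82-A, no.10, 1999.

[11] B.J.K. Kleijn and A.W. van der Vaart, "The Bernstein–von Mises theorem under misspecification," Electron. J. Statist., vol.6, pp.354–381, 2012.

[12] L. Le Cam, "On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates," Univ. California Publ. Statist., vol.1, pp.277–329, 1953.

[13] L. Le Cam, "On the assumptions used to prove asymptotic normality of maximum likelihood estimates," Ann. Math. Statist., vol.41, pp.802–828, 1970.

[14] L. Le Cam, Asymptotic Methods in Statistical Decision Theory, Springer, 1986.

[15] M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.

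[16] J.W. Miller, "Asymptotic normality, concentration, and coverage of generalized posteriors," J. Mach. Learn. Res., vol.22, 2021.

[17] P. Mironescu, "Superposition with subunitary powers in Sobolev spaces," C. R. Math. Acad. Sci. Paris, vol.353, pp.483–487, 2015.

[18] J. Rissanen, "Stochastic complexity," J. R. Statist. Soc. B, vol.49, no.3, pp.223–239, 1987.

[19] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton Univ. Press, 1970.

[20] A.W. van der Vaart, Asymptotic Statistics, Cambridge Univ. Press, 1998.

[21] K. Yamanishi, "A decision-theoretic extension of stochastic complexity and its applications to learning," IEEE Trans. Inf. Theory, vol.44, no.4, pp.1424–1439, 1998.

## Appendix A: Proof of Theorem 1

**Step 1: Decomposition of the regular set.** We follow the method of [7, 3.1.8]. Let $T_j$ be the set of $\theta\in\Theta$ such that, for all $0<r<1/j$,

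$$\left|\{\theta'\in\Theta\cap B(\theta,r):H(\theta,\theta')\le jr\}\right|\ge(1-2^{-k-2})\,|B(\theta,r)|. \tag{A·1}$$

It suffices to check rational $r$, so $T_j$ is Borel. Every regular point belongs to some $T_j$.

Let $\theta,\theta'\in T_j$ with $r=|\theta-\theta'|<1/j$. The two balls of radius $r$ contain a common ball of radius $r/2$. Hence the two sets in (A·1) intersect, and $H(\theta,\theta')\le2jr$. Since $H\le\sqrt2$, the map $s$ is $2j$-Lipschitz on all of $T_j$.

Extend $s$ from $T_j$ to $\mathbb R^k$ by Kirszbraun's theorem. Compose the extension with the pointwise absolute value and then with $y\mapsto y/\max(\|y\|,1/2)$. The result is a Lipschitz map $F_\theta\ge0$ that equals $s_\theta$ on $T_j$ and has norm one within distance $1/(4j)$ of $T_j$.

A Lipschitz map from $\mathbb R^k$ to a Hilbert space is differentiable a.e. [1]. At a density point $\theta$ of $T_j$ where $F$ is differentiable, $\theta$ is regular exactly when $DF_\theta$ is injective, and then $A_\theta=DF_\theta$. In that case there is an integer $i$ such that $\|F_{\theta'}-F_\theta\|\ge|\theta'-\theta|/i$ for all $\theta'\in B(\theta,1/i)$.

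Classify these points by $j$ and $i$, and intersect with small balls. Up to a null set, the regular set becomes a countable union of Borel sets $E$ of positive measure. Each has a ball $B\supset E$, a map $F$ as above and a constant $c>0$ such that $\|F_\theta\|=1$ on $B$ and

$$c|\theta-\theta'|\le\|F_\theta-F_{\theta'}\|\le1\qquad(\theta\in E,\ \theta'\in B). \tag{A·2}$$

On $E$, the matrix $I$ is bounded and its eigenvalues are at least $4c^2$. It suffices to prove the theorem for almost every point of one such $E$.

**Step 2: The uniform prior on $E$.** For $\theta\in B$ let $b_\theta=F_\theta^2$, in a jointly measurable version equal to $p_\theta$ on $E$. Put

$$m_n=\int_Ep_\theta^n\,d\theta,\qquad m_n'=\int_{B\setminus E}b_\theta^n\,d\theta,\qquad f_n(\theta)=\frac{1_E(\theta)\,p_\theta^n}{m_n}.$$

Draw $\theta^*$ uniformly from $E$. The law $Q$ of the data then has marginal densities $m_n/|E|$, and $f_n$ is the posterior density.

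By (A·2), no $b_\theta$ with $\theta\in B\setminus E$ defines a distribution in $\{P_{\theta'}:\theta'\in E\}$. The limit of the empirical distributions therefore separates the two mixtures on $\mathcal Z^\infty$. They are mutually singular, so

$$m_n'/m_n\to0,\quad a.s. \tag{A·3}$$

**Step 3: Geometric midpoints.** Let $W=\{(\theta,v):\theta+v\in E,\ \theta-v\in E\}$. On $W$ we have $\theta\in B$, and we define

$$\rho(\theta,v)=\int s_{\theta+v}s_{\theta-v}\,d\mu,\qquad a_{\theta,v}=\frac{s_{\theta+v}s_{\theta-v}}{\rho(\theta,v)},\qquad \eta(\theta,v)=\left\|\sqrt{a_{\theta,v}}-F_\theta\right\|^2 .$$

Since $\rho=1-H(\theta+v,\theta-v)^2/2$, (A·2) gives $1/2\le\rho\le e^{-2c^2|v|^2}$.

For any nonzero $y$ we have $\big\|y/\|y\|-F_\theta\big\|\le2\|y-F_\theta\|$. Use this with $y=\sqrt{s_{\theta+v}s_{\theta-v}}$, and apply Lemma 2 to $F$ times a nonnegative Lipschitz cutoff equal to one on $B$. We obtain

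$$\int_W\eta(\theta,v)\,|v|^{-k-2}\,d\theta\,dv<\infty. \tag{A·4}$$

Let $\kappa_n(\theta,u)=\rho(\theta,u/\sqrt n)^n$ if $(\theta,u/\sqrt n)\in W$, and let $\kappa_n=0$ otherwise. Then $\kappa_n\le e^{-2c^2|u|^2}$. We claim that

$$D_n=\frac1{m_n}\iint\kappa_n(\theta,u)\left|a^n_{\theta,u/\sqrt n}-b_\theta^n\right|d\theta\,du\to0,\quad a.s. \tag{A·5}$$

For $N=2^l$ let $d\nu_N=N^{k/2}e^{-c^2N|v|^2}d\theta\,dv$ on $W$. We have

$$\sum_{N=2^l}N^{1+k/2}e^{-c^2N|v|^2}\le C|v|^{-k-2},$$

so $\sum_NN\int\eta\,d\nu_N<\infty$ by (A·4).

Fix $\delta\in(0,1]$. Apply Lemma 3 to $a_{\theta,v}$, $b_\theta$ and $\nu_N$, and use the Borel–Cantelli lemma. Almost surely, for all large $N$ and all $N/2<n\le N$, we have $G_n\le\delta m_n/|E|$. For these $n$, the substitution $u=\sqrt n\,v$ gives

$$D_n\le\frac1{m_n}\int_W|a_{\theta,v}^n-b_\theta^n|\,d\nu_N\le\frac{\delta}{|E|}+C\delta\,\frac{m_n+m_n'}{m_n}.$$

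Now use (A·3) and let $\delta\to0$ along a sequence. This proves (A·5).

**Step 4: Normality of $f_n$.** For $\theta\in E$ put

$$h_n(\theta)=\int\left|\kappa_n(\theta,u)-\gamma_{I(\theta)}(u)\right|du .$$

These functions are uniformly bounded. At a density point of $E$, the indicator of $(\theta,u/\sqrt n)\in W$ tends to one locally in measure in $u$. Also $\|F_{\theta+v}-F_{\theta-v}\|^2=v^TI(\theta)v+o(|v|^2)$. Dominated convergence gives $h_n\to0$ a.e. on $E$.

Let $\tilde f_n(x)=n^{-k/2}f_n(\bar\theta_n+x/\sqrt n)$. From the definitions,

$$\mathcal A\tilde f_n(u)=\frac1{m_n}\int\kappa_n(\theta,u)\,a^n_{\theta,u/\sqrt n}\,d\theta .$$

Replace $a^n$ by $b^n$, and split the integral into $B\setminus E$ and $E$. This yields

$$\left\|\mathcal A\tilde f_n-\gamma_{I(\theta^*)}\right\|_1\le D_n+C\frac{m_n'}{m_n}+\int_E\left(h_n(\theta)+C|I(\theta)-I(\theta^*)|\right)f_n(\theta)\,d\theta .$$

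The right side tends to zero a.s., by (A·3), (A·5) and Lemma 1 for the uniform prior on $E$. By Lemma 4, suitable translates of $\tilde f_n$ converge to $\varphi_{I(\theta^*)}$ in $L^1$.

**Step 5: Return to the prior $w$.** The uniform prior and $\Pi$ have the same null sets in $E$. Lemma 1 for these two priors shows that, for almost every $\theta^*\in E$, almost surely

$$\int|w-w(\theta^*)|f_n\,d\theta\to0,\qquad \Pi_n(E)=\frac{m_n}{q_n}\int wf_n\,d\theta\to1 .$$

It follows that

$$q_n/m_n\to w(\theta^*),\qquad \|g_n-\tilde f_n\|_1\to0,\quad a.s. \tag{A·6}$$

Thus translates of $g_n$ converge to $\varphi_{I(\theta^*)}$. Every coordinate of $g_n$ has median zero, so the translations tend to zero. This proves (9). □

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A. Write $I=I(\theta^*)$ and $x_n=\sqrt n(\theta^*-\bar\theta_n)$.

**Proof of (11).** By (A·4), almost every $\theta^*\in E$ satisfies $\int\eta(\theta^*,v)|v|^{-k-2}dv<\infty$, where the integral is over the section of $W$ at $\theta^*$. Repeat Step 3 with $\theta=\theta^*$ fixed, integrating only over $v$, and with $Q=P_{\theta^*}^\infty$. This gives

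$$\int\kappa_n(\theta^*,u)\left|\frac{a^n_{\theta^*,u/\sqrt n}}{p^n_{\theta^*}}-1\right|du\to0,\quad a.s.$$

Since also $h_n(\theta^*)\to0$,

$$\int\sqrt{\tilde f_n(x_n+u)\tilde f_n(x_n-u)}\,du=\tilde f_n(x_n)\int\kappa_n(\theta^*,u)\frac{a^n_{\theta^*,u/\sqrt n}}{p^n_{\theta^*}}\,du=\tilde f_n(x_n)\left(\int\gamma_I+o(1)\right).$$

By (9) and (A·6), $\sqrt{\tilde f_n}\to\sqrt{\varphi_I}$ in $L^2$. The Cauchy–Schwarz inequality then shows that the left side equals $\varphi_I(x_n)\int\gamma_I+o(1)$, whatever the size of $x_n$. Hence

$$\tilde f_n(x_n)=\varphi_I(x_n)+o(1),\quad a.s. \tag{A·7}$$

Multiplying by $w(\theta^*)m_n/q_n\to1$ gives (11).

**Proof of (12).** By (2) and (11), the expression in braces is $\log(\gamma_I(x_n)+o(1))$. It remains to show that $\liminf|x_n|=0$ a.s.

Draw $\theta^*$ from $\Pi$. For $\delta>0$ and $m\ge1$, let $S$ be the event that $\theta^*\in E$ and $|x_n|\ge\delta$ for all $n\ge m$. This event is determined by $z^\infty$ up to a null set, so $\Pr(S|z^n)\to1$ a.s. on $S$. On the other hand, $\Pr(S|z^n)\le\int_{|x|\ge\delta}g_n$ for $n\ge m$. By (9), this bound has a limit smaller than one on $S$. Hence $\Pr(S)=0$.

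**Proof of (13).** Put

$$Y_n(\theta)=n^{-k/2}\frac{p_\theta^n}{q_n}=\frac{g_n(\sqrt n(\theta-\bar\theta_n))}{w(\theta)} .$$

By Step 5, $w(\theta)\to w(\theta^*)$ in posterior probability, almost surely. Together with (9), this shows that the law of $Y_n$ under $\Pi_n$ converges a.s. to that of $\varphi_I(X)/w(\theta^*)$, where $X$ has density $\varphi_I$. The limit law has no atoms.

Let $\omega_k=|B(0,1)|$. For $r>0$ and $y=\varphi_I(0)e^{-r^2/2}/w(\theta^*)$ we obtain

$$n^{k/2}\,\Pi(Y_n\ge y)=\int\frac{1\{Y_n\ge y\}}{Y_n}\,d\Pi_n\to\frac{w(\theta^*)\,\omega_kr^k}{\sqrt{\det I}} .$$

The inequality $Y_n\ge y$ is equivalent to $\ell_n\le SC(z^n)-\Psi_n(\theta^*)+r^2/2$. The limit above is continuous and strictly increasing in $r$. So for every fixed $\epsilon>0$,

$$SC(z^n)=\ell_n^{[\epsilon]}+\Psi_n(\theta^*)-\frac12\left(\frac{\epsilon\sqrt{\det I}}{\omega_k\,w(\theta^*)}\right)^{2/k}+\zeta_n(\epsilon), \tag{A·8}$$

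where $\zeta_n(\epsilon)\to0$ a.s.

With $\theta^*$ drawn from $\Pi$, choose increasing integers $n_i$ such that

$$\Pr\Big(\theta^*\text{ is regular and }\sup_{n\ge n_i}|\zeta_n(1/i)|>1/i\Big)\le2^{-i}.$$

Put $\epsilon_n=1/i$ for $n_i\le n<n_{i+1}$. The Borel–Cantelli lemma and (A·8) give (13). □

## Appendix C: Proof of Theorem 3

**Regularity implies (i)–(iii).** Statements (i) and (iii) follow from (9) and (12). For (ii), take $\theta\in E$ and $x_n=\sqrt n(\theta-\bar\theta_n)$. We have

$$\frac{\int\sqrt{\tilde f_n}}{\sqrt{\tilde f_n(x_n)}}=\int1_E(\theta+h/\sqrt n)\sqrt{\frac{p^n_{\theta+h/\sqrt n}}{p_\theta^n}}\,dh .$$

By (A·2), the $P_\theta$-expectation of the right side is at most $\int e^{-c^2|h|^2/2}dh$. For almost every $\theta\in E$, (9) and (A·6) give $\liminf\int\sqrt{\tilde f_n}>0$ a.s. So $1/\tilde f_n(x_n)$ is bounded in probability. By (A·7), so is $x_n$.

**Statements (i)–(iii) imply regularity.** Let $\theta$ be a Lebesgue point of $w$ at which (i)–(iii) hold. There are $K<\infty$ and $\delta_n\to0$ such that, for large $n$, the event

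$$\|g_n-\varphi_V\|_1\le\delta_n,\qquad |x_n|\le K,\qquad p_\theta^n\le Kn^{k/2}q_n$$

has $P_\theta$-probability at least $1/2$. Let $2\beta$ be the minimum of $\varphi_V$ on $|x|\le K+1$. On this event, $g_n(x_n+h)\ge\beta$ for all $h$ in the unit ball outside a set of measure at most $\delta_n/\beta$. For such $h$, the point $\theta'=\theta+h/\sqrt n$ lies in $\Theta$ and satisfies

$$w(\theta')\,p^n_{\theta'}\ge(\beta/K)\,p_\theta^n. \tag{A·9}$$

By Fubini's theorem and Markov's inequality, (A·9) holds with probability at least $1/4$ for every $h$ outside a deterministic set of measure $o(1)$. Outside a further set of measure $o(1)$ we have $w(\theta')\le2w(\theta)$. For the remaining $h$,

$$\left(1-\tfrac12H(\theta,\theta')^2\right)^n=\int\sqrt{p_\theta^np_{\theta'}^n}\,d\mu^n\ge\frac14\sqrt{\frac{\beta}{2Kw(\theta)}},$$

so $H(\theta,\theta')\le C/\sqrt n$. Taking $n=\lfloor r^{-2}\rfloor$ verifies (A·1) for some $j$. Thus $\theta\in T_j$.

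It remains to show that the derivative is injective. By (ii), $\theta$ belongs to one of the countably many Borel sets

$$S_{j,K}=\left\{\theta'\in T_j:\ P_{\theta'}\left(\sqrt n|\bar\theta_n-\theta'|\le K\right)\ge3/4\text{ for all }n\right\},\qquad K\in\mathbb N .$$

After discarding a null set, we may assume that $\theta$ is a density point of $S_{j,K}$ and that the extension $F$ of Step 1 is differentiable at $\theta$.

Suppose that $DF_\theta e=0$ for a unit vector $e$. By density, there are $\theta_n\in S_{j,K}$ with $\sqrt n(\theta_n-\theta)\to3Ke$. Then $nH(\theta_n,\theta)^2\to0$, so the total variation distance between $P_{\theta_n}^n$ and $P_\theta^n$ tends to zero. However, the events in the definition of $S_{j,K}$ for $\theta_n$ and for $\theta$ are eventually disjoint, and each has probability at least $3/4$ under its own law. This contradiction shows that $\theta$ is regular. □

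## Appendix D: Proof of Theorem 4

**Step 1: The null set.** Fix $\theta_0\in\Theta$. Extend $L(z:\cdot)-L(z:\theta_0)$ to $\mathbb R^k$ by McShane's formula, and multiply it by a fixed smooth cutoff equal to one on $\Theta$. Call the result $f_z$. After replacing $M$ by $C(M+1)$, the function $f_z$ is $M(z)$-Lipschitz and is supported in a fixed ball.

For $r=2^{-l}$, $l\ge0$, let $d_l(z,\theta)$ be the average of $\nabla f_z$ over $B(\theta,r)$. Put

$$e_l(z,\theta,v)=f_z(\theta+v)-f_z(\theta)-v^Td_l(z,\theta),$$

$$\beta_l(\theta)=r^{-k-2}\int\!\!\int_{|v|\le r}e_l(z,\theta,v)^2\,dv\,d\mu(z).$$

As a function of $\theta$, $e_l$ is obtained from $f_z$ by the Fourier multiplier $e^{iv^T\xi}-1-iv^T\xi\,\chi(r\xi)$. Here $\chi$ is the characteristic function of the uniform law on the unit ball, so $|1-\chi(\xi)|\le|\xi|$ and $|\chi(\xi)|\le C/|\xi|$. For $|v|\le r$ the multiplier is therefore bounded by $C\min(r^2|\xi|^2,1)$. Since $\sum_lr^{-2}\min(r^4|\xi|^4,1)\le C|\xi|^2$, Plancherel's theorem gives

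$$\int\sum_l\beta_l(\theta)\,d\theta\le C\int M^2d\mu .$$

This is the $L^2$ case of Dorronsoro's estimate [6]. Hence $\mathcal N=\{\theta:\sum_l\beta_l(\theta)=\infty\}$ is a null set. Fix a source with $\theta^*\notin\mathcal N$, and omit $\theta^*$ from the arguments of $d_l$, $e_l$ and $\beta_l$.

Let $\sigma_l(z)=r^{-1}\sup_{|v|\le r}|e_l(z,v)|$. The function $e_l(z,\cdot)$ is $2M$-Lipschitz and vanishes at zero. So $|e_l|\ge\sigma_lr/2$ on a subset of $B(0,r)$ of measure at least $C^{-1}(\sigma_lr/M)^k$. It follows that $\sigma_l^{k+2}\le CM^kr^{-k-2}\int_{|v|\le r}e_l^2\,dv$. Hölder's inequality and the bound on the source density give

$$E^*\sigma_l^2\le C\beta_l^{2/(k+2)}. \tag{A·10}$$

**Step 2: A moment bound.** Let $r>0$. Let $e(z,v)$ be $2M(z)$-Lipschitz in $|v|\le r$, with $e(z,0)=0$ and $E^*\sup_ve^2=\tau^2r^2$. Note that $\tau\le C$. For every $p\ge2$,

$$\left\|\max_{n\le N}\sup_{|v|\le r}\Big|\sum_{t\le n}\left(e(Z_t,v)1\{M(Z_t)\le N^{1/q}\}-E^*e(Z,v)\right)\Big|\right\|_{L^p}\le C_p\,r\left(\sqrt{N\tau}+N^{1/q}\right). \tag{A·11}$$

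Indeed, centering by the truncated mean instead changes the sums by at most $2NrE^*[M;M>N^{1/q}]\le CrN^{1/q}$. The truncated class has $L^2$ bracketing numbers at most $(Cr/\epsilon)^k$ for $\epsilon\le\tau r$ [20, Example 19.7]. By the bracketing maximal inequality [20, Corollary 19.35], the expected supremum of the centered sum at time $N$ is at most

$$C\sqrt N\int_0^{\tau r}\sqrt{\log(Cr/\epsilon)}\,d\epsilon\le Cr\sqrt{N\tau}.$$

For independent centered summands in a Banach space, the $L^p$ norm of the sum is at most $C_p$ times its $L^1$ norm plus $C_p$ times the $L^p$ norm of the largest summand [15, Theorem 6.20]. Here each summand is bounded by $4rN^{1/q}$. Doob's inequality supplies the maximum over $n$, which proves (A·11).

**Step 3: Approximation on growing windows.** Put $\alpha=1/(2k+4)$, $p=4/\alpha$, and

$$\delta_j=j^{-2}+\sum_{l\le j}2^{l-j}\beta_l,\qquad i_j=\left\lfloor\log_2\delta_j^{-\alpha/4}\right\rfloor .$$

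Then $\sum_j\delta_j<\infty$ and $\beta_{j-i}\le2^i\delta_j$ for $0\le i\le j$. Also $i_j\to\infty$ and $2^{i_j}\le j$.

Take $N=4^j$ with $j$ large. Let $V_{j,i}$ be the maximum in (A·11) for $e=f_z(\theta^*+v)-f_z(\theta^*)$ and $r=2^{i-j}$. Let $U_j$ be the maximum for $e=e_{j-i_j}$ and $r=2^{i_j-j}$. By (A·10) and (A·11),

$$\|V_{j,i}\|_{L^p}\le C2^i,\qquad \|U_j\|_{L^p}\le C2^{i_j}\left((2^{i_j}\delta_j)^\alpha+N^{1/q-1/2}\right)\le C\delta_j^{\alpha/2}.$$

Consequently

$$\sum_jE^*\Big[U_j^p+\sum_{i\ge i_j}(4^{-i}V_{j,i})^p\Big]\le C\sum_j\delta_j<\infty .$$

So $U_j\to0$ and $\sup_{i\ge i_j}4^{-i}V_{j,i}\to0$ a.s. The truncation is a.s. inactive for all large $j$, because $\sum_j4^j\Pr(M^q>4^j)<\infty$.

For $4^{j-1}<n\le4^j$, set $r_n=2^{i_j-j}$ and $\Lambda_n(v)=L_n(\theta^*+v)-L_n(\theta^*)$. Then $r_n\to0$ and $\sqrt n\,r_n\to\infty$. The limit for $U_j$ shows that there are random vectors $\Delta_n$ such that, almost surely,

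$$\sup_{|v|\le r_n}|\Lambda_n(v)-J_n(v)|\to0,\qquad J_n(v)=n\{R(\theta^*+v)-R(\theta^*)\}+v^T\Delta_n. \tag{A·12}$$

Condition 2 gives $c_0>0$ with $R(\theta^*+v)-R(\theta^*)\ge2c_0|v|^2$ on $\Theta$. If $|v|\ge r_n/2$, take the least $i\ge i_j$ with $|v|\le2^{i-j}$. Then $4^i\le16n|v|^2$. The limit for $V_{j,i}$ therefore gives, almost surely for all large $n$,

$$\Lambda_n(v)\ge c_0n|v|^2\qquad(|v|\ge r_n/2,\ \theta^*+v\in\Theta). \tag{A·13}$$

**Step 4: Integration.** Let $v_n$ minimize $J_n$ on $|v|\le r_n$. We have $J_n(v_n)\le J_n(0)=0$, so (A·12) and (A·13) force $|v_n|<r_n/2$ for large $n$. Hence $\nabla J_n(v_n)=0$. Since $R$ is $C^2$ near $\theta^*$,

$$\lambda\{J_n(v_n+x/\sqrt n)-J_n(v_n)\}=\left(\tfrac12+o(1)\right)x^TI^*x$$

uniformly over $|v_n+x/\sqrt n|\le r_n$. This region eventually contains every bounded set of $x$. With (A·12) and (A·13), we obtain $\min\Lambda_n=J_n(v_n)+o(1)$ and $\sqrt n(\hat\theta_n-\theta^*-v_n)\to0$.

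By dominated convergence, the function

$$x\mapsto e^{-\lambda\{\Lambda_n(v_n+x/\sqrt n)-\min\Lambda_n\}}\,w(\theta^*+v_n+x/\sqrt n),$$

restricted to this region, tends to $w(\theta^*)\gamma_{I^*}$ in $L^1$. Since $\min\Lambda_n\le0$, its integral outside the region is at most

$$n^{k/2}\int_{|v|>r_n}e^{-\lambda c_0n|v|^2}w(\theta^*+v)\,dv .$$

This tends to zero, because $w$ is integrable and bounded near $\theta^*$, and $\sqrt n\,r_n\to\infty$. Normalizing gives the convergence of the extended posterior. Taking the logarithm of the total integral gives (14). □
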